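# Finite Exactness of Rational Parameter-Dependent Lyapunov Functions in Robust Performance Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider strict Kalman–Yakubovich–Popov inequalities whose data are polynomials of a time-invariant parameter. The parameter ranges over a compact set defined by simultaneous polynomial inequalities, such as a convex polytope. We prove that, if the inequality is solvable at each parameter value, it has a rational solution and a sum-of-squares certificate whose degrees depend only on the sizes and degrees of the data. They do not depend on the coefficients or on the feasibility margin. Hence one semidefinite program of fixed size decides exactly whether the worst-case $L^2$-induced norm of a robustly stable system is below a given level. For several parameters our degree bound is elementary recursive but enormous. For one parameter in an interval it is $12n(2n+m)b$, with $n$ states, $m$ inputs, and data of degree $b$. For single-input systems affine in the parameter, the order $n^2$ is optimal. We also show that finite exactness fails for gain-scheduled $H^\infty$ synthesis and for a nonconvex polygonal parameter set.

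**Keywords:** parameter-dependent Lyapunov functions, finite exactness, Kalman–Yakubovich–Popov inequality, Riccati inequality, sums of squares, linear matrix inequalities.

## 1. Introduction

The worst-case performance of an uncertain linear system is usually bounded by means of a Lyapunov matrix that depends on the uncertain parameter. One restricts this matrix to a finite-dimensional class and solves a semidefinite programming (SDP) problem. The basic question is how large the class must be.

The known answers are asymptotic. Bliman [2] proved that polynomials of sufficiently high degree lose nothing, and Scherer and Hol [17] proved convergence of sum-of-squares relaxations. Oishi [13] obtained a quantitative result with piecewise polynomials: the error is at most proportional to the radius of the division of the parameter set. Chesi and Middleton [5] used rational Lyapunov matrices for the $H^\infty$ norm of two-dimensional systems and proved nonconservatism for sufficiently large degree. Recent degree bounds for certificates without denominators also depend on the margin [20, 23]. For a particular instance, exactness can sometimes be confirmed afterwards from the structure of a dual solution [8, 13, 16].

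More is known for robust stability. There the Lyapunov equation is linear, and Cramer's rule gives a degree that suffices however small the margin is [4, 10, 22]. For performance, the Lyapunov equation becomes a Riccati equation, whose solutions are in general irrational functions of the parameter. As far as we know, no degree bound independent of the margin has been available in this case, even for one parameter.

This paper shows that such a bound exists. Throughout, the parameter is time-invariant and the data are polynomials.

- On every compact basic semialgebraic parameter set, rational Lyapunov matrices are exact at a degree determined by the sizes and degrees of the data. The same holds for their sum-of-squares certificates (Theorem 4).
- For one parameter in an interval, the degree $12n(2n+m)b$ suffices. This gives an exact SDP test of polynomial size (Theorem 9). The order $n^2$ cannot be improved (Theorem 11).
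- No such bound exists for gain-scheduled $H^\infty$ synthesis (Theorem 12), or for analysis on an L-shaped polygon (Proposition 13).

For two or more parameters we do not obtain a bound of practical size, because our proof inherits the bound of the effective Positivstellensatz [12].

The idea is as follows. The matrix sign function [15] solves a Riccati equation by splitting the spectrum of a Hamiltonian matrix, and this splitting is not rational in the data. However, the absence of imaginary eigenvalues has a sum-of-squares certificate. Anticommuting matrices turn this sum of squares into a single square, which plays the role of the sign function for several copies of the Hamiltonian matrix. We thus solve an enlarged Riccati *equation*, and a diagonal block of its solution satisfies the original Riccati *inequality*.

Several ingredients have precedents. Invariant neutral subspaces are standard in Riccati theory [11], and the use of anticommuting matrices is Dirac's device. The scalar algebraic counterpart of our result is the classical fact that denominators can be removed in one variable of a sum of squares [3]; that fact does not exclude poles in the other variables. Pillai and Willems [14] used Hilbert's 17th problem to construct storage functions with hidden variables for distributed systems. Seiler et al. [18] constructed rational Lyapunov functions from a scaled small-gain condition, which is only sufficient.

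Sections 2 and 3 state the problem and the SDP test. Section 4 proves finite exactness. Section 5 treats one parameter, and Section 6 gives the example for the lower bound. Section 7 presents the two negative results, and Section 8 concludes.

We write $\mathrm j$ for the imaginary unit, $^{\mathrm T}$ for the transpose, $^*$ for the conjugate transpose, and $\otimes$ for the Kronecker product. The relations $\succeq$ and $\succ$ compare Hermitian matrices. The real part of a matrix is taken entrywise. A real polynomial matrix is a *sum of squares* if it equals $Z^{\mathrm T}Z$ for a real polynomial matrix $Z$.

## 2. Problem

Let
$$\Theta=\{\theta\in\mathbb R^p\mid g_1(\theta)\ge0,\dots,g_k(\theta)\ge0\}$$
be nonempty and compact, with polynomials $g_i$. A set defined in this way is called *basic*. Convex polytopes, balls, and tori are examples.

Let $A(\theta)$, $B(\theta)$, and $M(\theta)=M(\theta)^{\mathrm T}$ be real polynomial matrices of sizes $n\times n$, $n\times m$, and $(n+m)\times(n+m)$. Let $b\ge1$ bound the degrees of their entries and of the $g_i$. For a symmetric matrix $X$ and a scalar $q$, define
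$$K(X,q;\theta):=qM(\theta)-\begin{bmatrix}A(\theta)^{\mathrm T}X+XA(\theta)&XB(\theta)\\ B(\theta)^{\mathrm T}X&O\end{bmatrix}.$$
This is linear in $(X,q)$. We study the following problem.

$$P:\quad\text{for each }\theta\in\Theta,\text{ find a real symmetric }X(\theta)\text{ with }K(X(\theta),1;\theta)\succ O.$$

This is the strict Kalman–Yakubovich–Popov (KYP) inequality for the supply rate $M$. No regularity of $X(\theta)$ is required. A *rational solution of degree $d$* is a function $X=N/q$, where $N$ is a symmetric polynomial matrix, $q$ is a polynomial, both have degree at most $d$, and
$$q>0,\qquad K(N,q;\theta)\succ O\qquad\text{on }\Theta.$$

**Example 1.** Consider $\dot\xi=A\xi+Bu$, $y=C\xi+Du$, with polynomial matrices and with $A$ Hurwitz on $\Theta$. Let $\gamma^*$ be the maximum $L^2$-induced norm over $\Theta$. For $\gamma>0$, put
$$M=M_\gamma:=\operatorname{diag}(O,\gamma^2I)-[C\ \ D]^{\mathrm T}[C\ \ D].$$
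By the bounded real lemma, $P$ is feasible if and only if $\gamma>\gamma^*$. Example 1 of [13] is the case $D=O$, written for the transposed system. □

Denominators are needed even in the simplest case.

**Example 2.** Let $a=2+\theta$ with $\theta\in[-1,1]$, and consider $\dot\xi=-a\xi+au$, $y=\xi$. Here $\gamma^*=1$, and the inequality reads $(aX-\gamma^2)^2<\gamma^4-\gamma^2$. As $\gamma\downarrow1$, its solutions converge uniformly to $1/(2+\theta)$. Hence polynomials of a fixed degree always leave a positive error. □

## 3. Rational approach

For $\alpha\in\{0,1\}^k$, write $g^\alpha=g_1^{\alpha_1}\cdots g_k^{\alpha_k}$. Let $\mathcal T_d$ be the set of matrices $\sum_\alpha g^\alpha S_\alpha$ in which each $S_\alpha$ is a sum of squares and each term has degree at most $d$. The matrix size will be clear from the context. Put $\mathcal T=\bigcup_d\mathcal T_d$. This set is closed under addition and under multiplication by its scalar elements.

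We replace $P$ by the following problem.

$$\begin{aligned}P(d):\quad&\text{find polynomials }N=N^{\mathrm T}\text{ and }q\text{ of degree at most }d\\&\text{such that}\quad q-1\in\mathcal T_d,\qquad K(N,q;\cdot)-I\in\mathcal T_{d+b}.\end{aligned}$$

With Gram matrices for the $S_\alpha$, this is an SDP feasibility problem. Elements of $\mathcal T$ are positive semidefinite on $\Theta$, which gives the next statement.

**Proposition 3.** *If $(N,q)$ solves $P(d)$, then $N/q$ is a rational solution of $P$ of degree $d$.*

## 4. Exactness at a finite degree

### 4.1. Degree bound

The converse of Proposition 3 holds at a degree that can be fixed before the coefficients are known.

**Theorem 4.** *There is an elementary recursive function $d_0=d_0(n,m,p,k,b)$ such that, in the setting of Section 2, the following are equivalent.*

*(a) $P$ is feasible.*

*(b) $P$ has a rational solution of degree $d_0$.*

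*(c) $P(d_0)$ is feasible.*

Since $d_0$ does not depend on $\gamma$, we obtain the following result.

**Corollary 5.** *In Example 1, let $d\ge d_0$. Then $P(d)$ is feasible if and only if $\gamma>\gamma^*$.*

Bisection on $\gamma$, with an SDP problem of one fixed size, therefore converges to $\gamma^*$ itself. No division of $\Theta$ and no separate verification of exactness are needed.

### 4.2. Proof

Only the implication from (a) to (c) needs proof, so we assume (a).

We first pass to a Riccati inequality. A matrix that solves $P$ at one point also solves it nearby. By compactness, there is $\eta>0$ such that every $\theta\in\Theta$ admits an $X$ with
$$K(X,1;\theta)\succ2\eta I+\eta^2\operatorname{diag}(X^2,O).\tag1$$
Fix a constant symmetric matrix $E$ with $O\prec E\preceq2\eta I$, and partition
$$M-E=\begin{bmatrix}Q&S\\S^{\mathrm T}&R\end{bmatrix}.$$
By (1), $R\succ O$ on $\Theta$. Define
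$$\hat A=A-BR^{-1}S^{\mathrm T},\qquad\hat Q=Q-SR^{-1}S^{\mathrm T},\qquad G=BR^{-1}B^{\mathrm T}+\eta^2I\succ O,$$
$$\operatorname{Ric}(X)=\hat A^{\mathrm T}X+X\hat A+XGX-\hat Q.$$
The Schur complement of $R$ in $K(X,1;\theta)-E-\eta^2\operatorname{diag}(X^2,O)$ is $-\operatorname{Ric}(X)$. Hence $\operatorname{Ric}(X)\prec O$ is solvable at each $\theta\in\Theta$. Moreover, for real symmetric $X$,
$$\operatorname{Ric}(X)\preceq O\quad\Longrightarrow\quad K(X,1;\theta)\succeq E\succ O.\tag2$$

We next introduce
$$H=\begin{bmatrix}\hat A&G\\\hat Q&-\hat A^{\mathrm T}\end{bmatrix},\qquad W=-\mathrm jH,\qquad J=\mathrm j\begin{bmatrix}O&I\\-I&O\end{bmatrix}.$$
Both $J$ and $JW$ are Hermitian, so $JW=W^*J$. In particular, $\chi(\omega,\theta):=\det(\omega I-W)$ has real coefficients. Consider also the polynomial matrix
$$\Pi(\omega,\theta)=\begin{bmatrix}A-\mathrm j\omega I&\eta^2I&B\\Q&-A^{\mathrm T}-\mathrm j\omega I&S\\S^{\mathrm T}&-B^{\mathrm T}&R\end{bmatrix}.\tag3$$
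The Schur complement of $R$ in $\Pi$ is $H-\mathrm j\omega I$. Therefore
$$f:=\chi\det R=(-1)^n\det\Pi$$
is a real polynomial. Its degree is $2n$ in $\omega$ and at most $\beta:=(2n+m)b$ in $\theta$.

**Lemma 6.** *For $\theta\in\Theta$, the matrix $W(\theta)$ has no real eigenvalue.*

*Proof.* Take $X$ with $\operatorname{Ric}(X)\prec O$ and put $A_X=\hat A+GX$. Conjugation by $\left[\begin{smallmatrix}I&O\\X&I\end{smallmatrix}\right]$ transforms $H$ into
$$H'=\begin{bmatrix}A_X&G\\-\operatorname{Ric}(X)&-A_X^{\mathrm T}\end{bmatrix}.$$
With $\Sigma=\left[\begin{smallmatrix}O&I\\I&O\end{smallmatrix}\right]$, the symmetric part of $\Sigma H'$ is $\operatorname{diag}(-\operatorname{Ric}(X),G)\succ O$. If $H'z=\mathrm j\omega z$ with real $\omega$, then $\operatorname{Re}(z^*\Sigma H'z)=0$, and so $z=0$. □

A subspace $\mathcal L\subset\mathbb C^{2n}\otimes\mathbb C^\nu$ is called *neutral* if $z'^*(J\otimes I_\nu)z=0$ for all $z,z'\in\mathcal L$. A neutral subspace has dimension at most $n\nu$. Put $V=I_n\otimes e_1$, where $e_1$ is the first unit vector of $\mathbb C^\nu$.

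**Lemma 7.** *Fix $\theta\in\Theta$. Let $\mathcal L$ be neutral, of dimension $n\nu$, and invariant under $H\otimes I_\nu$. Then $\mathcal L$ is the range of $\left[\begin{smallmatrix}I\\Y\end{smallmatrix}\right]$ for a Hermitian matrix $Y$, and $X=\operatorname{Re}(V^*YV)$ satisfies $K(X,1;\theta)\succeq E$.*

*Proof.* Suppose that $z=(0,\lambda)\in\mathcal L$. Invariance and neutrality give
$$0=z^*(JW\otimes I)z=-\lambda^*(G\otimes I)\lambda,$$
so $\lambda=0$. Hence $\mathcal L$ is the graph of a matrix $Y$. Neutrality gives $Y=Y^*$, and invariance gives
$$(\hat A^{\mathrm T}\otimes I)Y+Y(\hat A\otimes I)+Y(G\otimes I)Y=\hat Q\otimes I.$$
Multiply this by $V^*$ on the left and by $V$ on the right. Since $G\otimes I\succeq VGV^*$, we obtain $\operatorname{Ric}(V^*YV)\preceq O$.

The map $\operatorname{Ric}$ has real coefficients and is matrix convex on Hermitian matrices. The inequality thus holds for the complex conjugate of $V^*YV$, and then for its real part. The claim follows from (2). □

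We use the Positivstellensatz [19] in the following effective form [12].

> If real polynomials $h_1,\dots,h_l$ are nowhere simultaneously nonnegative, then $-1=\sum_{\alpha\in\{0,1\}^l}h^\alpha\sigma_\alpha$ with sums of squares $\sigma_\alpha$. The degree of each term is bounded by an elementary recursive function of $l$, the number of variables, and the degrees of the $h_i$.

In the rest of this section, *bounded* means bounded by an elementary recursive function of the relevant sizes and degrees, independently of all coefficients. The next lemma is a known matrix version of the Positivstellensatz [6]. We prove it to record that the degrees are bounded.

**Lemma 8.** *If a symmetric polynomial matrix $F$ is positive definite on $\Theta$, there is a scalar polynomial $\sigma$ with $\sigma-1\in\mathcal T_e$ and $\sigma F\in\mathcal T_e$ for a bounded $e$.*

*Proof.* Write $F=\left[\begin{smallmatrix}\varphi&v^{\mathrm T}\\v&F_1\end{smallmatrix}\right]$ with a scalar $\varphi$. The Positivstellensatz for $g_1,\dots,g_k,-\varphi$ gives $\sigma_1\varphi=1+\sigma_2$ with $\sigma_1,\sigma_2\in\mathcal T$. We have
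$$\varphi F=\begin{bmatrix}\varphi\\v\end{bmatrix}\begin{bmatrix}\varphi\\v\end{bmatrix}^{\mathrm T}+\operatorname{diag}(0,\ \varphi F_1-vv^{\mathrm T}).$$
The last block is positive definite on $\Theta$. By induction on the size, it has a multiplier $\sigma'$ as in the lemma; if the block is empty, take $\sigma'=1$. Then $\sigma=\sigma'(1+\sigma_2)$ satisfies $\sigma F=\sigma'\sigma_1\varphi F\in\mathcal T$. All degrees are bounded. □

*Proof of Theorem 4.* By Lemma 6, the polynomials $g_1,\dots,g_k,f,-f$ are nowhere simultaneously nonnegative on $\mathbb R^{1+p}$. The Positivstellensatz gives real polynomials $u_i$ and $v$ of bounded degree with
$$-1=\sum_{i=1}^\ell h_i(\theta)\,u_i(\omega,\theta)^2+v(\omega,\theta)f(\omega,\theta),\tag4$$
where each $h_i$ is one of the products $g^\alpha$. Factorization of the Gram matrices shows that $\ell$ can also be taken bounded.

Put $\nu=2^\ell$ and
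$$\Gamma_i=\begin{bmatrix}1&0\\0&-1\end{bmatrix}^{\otimes(i-1)}\otimes\begin{bmatrix}0&1\\1&0\end{bmatrix}\otimes I_{2^{\ell-i}}\qquad(i=1,\dots,\ell).$$
These matrices are real and symmetric. They square to $I_\nu$ and anticommute in pairs.

Call $(\theta,t)\in\Theta\times\mathbb R^\ell$ *admissible* if $t_i^2=h_i(\theta)$ for every $i$. For such a point, define
$$U=\sum_{i=1}^\ell t_i\,u_i(W(\theta),\theta)\otimes\Gamma_i.$$
The matrices $u_i(W,\theta)$ commute with each other, so the cross terms of $U^2$ cancel. By (4) and the Cayley–Hamilton theorem,
$$U^2=-I.$$
Furthermore, $U$ commutes with $H\otimes I$. The matrix $(J\otimes I)U$ is Hermitian, because every $JW^r$ is Hermitian.

Let $\mathcal L_\pm=\ker(U\mp\mathrm jI)$. These subspaces are invariant under $H\otimes I$, and together they span the whole space. For $z,z'\in\mathcal L_+$,
$$\mathrm j\,z'^*(J\otimes I)z=z'^*(J\otimes I)Uz=(Uz')^*(J\otimes I)z=-\mathrm j\,z'^*(J\otimes I)z.$$
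Thus $\mathcal L_+$ is neutral, and so is $\mathcal L_-$ by the same argument. Both therefore have dimension $n\nu$. By Lemma 7, they are the graphs of Hermitian matrices $Y_\pm$.

Partition $U$ into four blocks of order $n\nu$. Then $U_{11}+U_{12}Y_\pm=\pm\mathrm jI$. The difference of these two equations shows that $U_{12}$ is nonsingular. Their sum gives $(Y_++Y_-)/2=-U_{12}^{-1}U_{11}$. Consequently,
$$X(\theta,t):=-\operatorname{Re}\big(V^*U_{12}^{-1}U_{11}V\big)\tag5$$
satisfies $K(X,1;\theta)\succeq E$ at every admissible point.

It remains to eliminate $t$. A bounded power of $\det R$ times $U$ is a polynomial matrix in $(\theta,t)$. By Cramer's rule, we can write (5) at admissible points as $N_0(\theta,t)/q_0(\theta,t)$. Here $N_0=N_0^{\mathrm T}$ and $q_0$ are real polynomials of bounded degree, and $q_0>0$ at all admissible points.

Sum $N_0$ and $q_0$ separately over the $2^\ell$ sign changes of $t$. The sums are even in each $t_i$. Substituting $t_i^2=h_i(\theta)$ turns them into polynomials $N(\theta)$ and $q(\theta)$ of bounded degree. Sign changes preserve admissibility, and $K$ is linear in $(X,q)$. Hence $q>0$ and $K(N,q;\theta)\succ O$ on $\Theta$.

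Finally, choose $\delta>0$ such that $F=\operatorname{diag}(q,K(N,q;\cdot))-\delta I$ is positive definite on $\Theta$. With $\sigma$ from Lemma 8,
$$\frac\sigma\delta\operatorname{diag}(q,K(N,q;\cdot))-I=(\sigma-1)I+\frac\sigma\delta F\in\mathcal T.$$
Taking diagonal blocks, we see that $(\sigma N/\delta,\sigma q/\delta)$ solves $P(d)$ for a bounded $d$. □

## 5. A polynomial bound for one parameter

### 5.1. Degree bound

For one parameter, the eigenvalues of $W$ form an algebraic curve. This allows us to replace (4) by an identity with only two squares and of small degree.

**Theorem 9.** *Let $\Theta=[-1,1]$, with $g_1=1+\theta$ and $g_2=1-\theta$. Then Theorem 4 holds with*
$$d_0=12\,n(2n+m)\,b.$$

The problem $P(d_0)$ then has a constant number of LMI constraints, each of order $O(n(n+m)^2b)$. Robust performance against one real parameter is thus equivalent to an explicit LMI of polynomial size.

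### 5.2. Proof

Let $\mathcal C$ be a compact Riemann surface with an antiholomorphic involution $x\mapsto\bar x$. For a meromorphic function $u$, put $\bar u(x)=\overline{u(\bar x)}$. Witt's theorem [21] states that $-1$ is a sum of two squares in the function field of a smooth projective real curve without real points. Equivalently, if $\mathcal C$ is connected and the involution has no fixed point, some $u$ satisfies $u\bar u=-1$. The following refinement is a standard use of the Riemann–Roch theorem.

**Lemma 10.** *If $\mathcal C$ is connected, has genus $\kappa$, and has no fixed point, then $u$ can be chosen with at most $\kappa+1$ poles, counted with multiplicity.*

*Proof.* Take any $u$ with $u\bar u=-1$, and let $\mathfrak d$ be its divisor of poles. Then $\operatorname{div}u=\bar{\mathfrak d}-\mathfrak d$. Add an integer multiple of some $x+\bar x$ to $\mathfrak d$ to obtain a divisor $\mathfrak d_1$ of degree $\kappa$ or $\kappa+1$. By Riemann–Roch, there is $w\ne0$ with $\mathfrak d_2:=\mathfrak d_1+\operatorname{div}w\ge0$. The function $u'=u\bar w/w$ satisfies $u'\bar u'=-1$ and $\operatorname{div}u'=\bar{\mathfrak d}_2-\mathfrak d_2$. □

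*Proof of Theorem 9.* Assume that $P$ is feasible, and keep the notation of Section 4.2.

**Step 1: simple eigenvalues.** We choose $E$ so that $H(0)$ has simple eigenvalues. Start from $E=\eta I$ and vary only its upper-left block. This changes $\hat Q$ and leaves $\hat A$ and $G$ fixed. It suffices to show that the discriminant of $H(0)$ is not identically zero as a polynomial in $\hat Q(0)$.

Take a symmetric $Q_1$ such that $G(0)Q_1$ has distinct positive eigenvalues. For $\hat Q(0)=\rho^2Q_1$, the matrix $H(0)/\rho$ is similar to a matrix that tends to $\left[\begin{smallmatrix}O&G(0)\\Q_1&O\end{smallmatrix}\right]$ as $\rho\to\infty$. This limit has simple eigenvalues, as required.

**Step 2: the curve.** Substitute $\theta=(1-t^2)/(1+t^2)$, which maps $\mathbb R\cup\{\infty\}$ onto $\Theta$. By Step 1, $\chi$ is square-free in $\mathbb C(t)[\omega]$. Let $\mathcal C$ be the compact, possibly disconnected, Riemann surface of $\chi=0$.

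Its components correspond to irreducible factors, of degrees $a_i\ge1$ in $\omega$ and $c_i$ in $t$. By the degree bounds on $f$,
$$\sum_ia_i=2n,\qquad\sum_ic_i\le2\beta.$$
On $\mathcal C$, the function $t$ has $2n$ poles, $\theta$ has $4n$ poles, and $\omega$ has at most $2\beta$ poles.

Complex conjugation acts on $\mathcal C$. A fixed point would give a real eigenvalue of $W(\theta)$ for some $\theta\in\Theta$. By Lemma 6, there is none.

On two components exchanged by conjugation, put $u=1$ on one and $u=-1$ on the other. A component preserved by conjugation has $c_i\ge1$, since otherwise $\omega$ would be a real constant on it. Its genus is at most $(a_i-1)(c_i-1)$, so Lemma 10 gives a function with at most $a_ic_i$ poles there. Altogether we obtain $u$ on $\mathcal C$ with $u\bar u=-1$ and at most $4n\beta$ poles.

**Step 3: a neutral invariant subspace.** At a generic point of $\mathcal C$, the matrix $\Pi$ in (3) has corank one. On each component, choose a column of the adjugate of $\Pi$ that is not identically zero. Its first $2n$ entries form a vector $z$ with $Wz=\omega z$. This vector is generically nonzero because $R$ is generically nonsingular.

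The entries of $z$ have degree at most $2n$ in $\omega$ and at most $\beta$ in $\theta$. Their poles are thus bounded by one effective divisor of degree at most $2n\cdot2\beta+\beta\cdot4n=8n\beta$. Hence the poles of
$$\zeta=z\otimes\begin{bmatrix}1\\u\end{bmatrix}\in\mathbb C^{2n}\otimes\mathbb C^2$$
are bounded by an effective divisor $\mathfrak e$ with $\deg\mathfrak e\le12n\beta$.

For generic $t$, let $x_1,\dots,x_{2n}$ be the points of $\mathcal C$ above $t$, and put
$$\mathcal L(t)=\operatorname{span}\{\zeta(x_1),\dots,\zeta(x_{2n})\}.$$
The eigenvalues $\omega(x_i)$ are distinct. So $\mathcal L(t)$ has dimension $2n$, and it is invariant under $H\otimes I_2$.

For generic real $t$ it is also neutral. Indeed, for $x$ and $x'$ above $t$,
$$\zeta(x')^*(J\otimes I_2)\zeta(x)=\big(z(x')^*Jz(x)\big)\big(1+\overline{u(x')}\,u(x)\big).$$
Since $JW=W^*J$, the first factor vanishes unless $x'=\bar x$. In that case the second factor vanishes.

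**Step 4: its degree.** Let $\Delta_1,\Delta_2,\dots$ be the maximal minors of $[\zeta(x_1)\ \cdots\ \zeta(x_{2n})]$. Each product $\Delta_r\Delta_s$ is symmetric in the $x_i$, and hence is a rational function of $t$.

Let $\tau$ be a local coordinate at a point $t_0$ of the Riemann sphere. A point $x$ above $t_0$ with ramification index $\mu$ contributes $\mu$ columns, each of size $O(|\tau|^{-\mathfrak e(x)/\mu})$. The pole of $\Delta_r\Delta_s$ at $t_0$ therefore has order at most $2\sum_x\mathfrak e(x)$, where $x$ runs over the points above $t_0$. So the products together define a map to projective space of degree at most $2\deg\mathfrak e$.

It follows that the Plücker coordinates of $\mathcal L(t)$ can be written as binary forms without a common zero, of some degree
$$e\le\deg\mathfrak e\le12n\beta.$$
These forms define $\mathcal L(t)$ for every $t$. By continuity, $\mathcal L(t)$ is neutral and invariant for all $t\in\mathbb R\cup\{\infty\}$.

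**Step 5: the Lyapunov matrix.** By Lemma 7, $\mathcal L(t)$ is the graph of a Hermitian matrix $Y(t)$ for all $t\in\mathbb R\cup\{\infty\}$. Thus $Y=N_0/q_0$. Here $q_0$ and the entries of $N_0$ are Plücker coordinates up to sign, and $q_0$ has no zero on the real projective line. For real $t$, put
$$N_1=\operatorname{Re}(\overline{q_0}\,V^*N_0V),\qquad q_1=|q_0|^2.$$
These are real polynomials of degree at most $2e$, and $q_1$ has degree exactly $2e$. Define
$$N=\frac{N_1(t)+N_1(-t)}{(1+t^2)^e},\qquad q=\frac{q_1(t)+q_1(-t)}{(1+t^2)^e}.$$
Since $1/(1+t^2)=(1+\theta)/2$ and $t^2/(1+t^2)=(1-\theta)/2$, both are polynomials in $\theta$ of degree at most $e$. We have $q>0$ on $\Theta$. Lemma 7 and linearity give $K(N,q;\theta)\succeq qE\succ O$ on $\Theta$.

Scale $(N,q)$ so that $q\ge1$ and $K(N,q;\theta)\succeq I$ on $\Theta$. By the matrix Markov–Lukács theorem [7], a symmetric polynomial matrix of degree at most $r$ that is positive semidefinite on $[-1,1]$ belongs to $\mathcal T_r$. Hence $(N,q)$ solves $P(e)$, and $e\le12n(2n+m)b$. □

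## 6. Example: quadratic degree is necessary

For a single-input system with $A,B,C,D$ affine in one parameter, Theorem 9 with $b=2$ gives the degree $24n(2n+1)$. The next example shows that this order is optimal.

**Theorem 11.** *For every even $n$, there is a single-input single-output system of order $n$ with the following properties. Its matrices are affine in $\theta\in[-1,1]$, it has $D=1$, and $A$ is Hurwitz on $[-1,1]$. For some $\gamma>\gamma^*$, the problem $P$ of Example 1 has no rational solution of degree less than $n(n+2)/8$.*

*Proof.* Let $n=2\ell$ and $\alpha_i=4^i+\theta$. For $i=1,\dots,\ell$, put
$$(a_i,z_i)=(1,\alpha_i),\qquad(a_{\ell+i},z_{\ell+i})=(\alpha_i,1).$$
Consider the cascade
$$\dot\xi_i=-a_i\xi_i+v_{i-1},\qquad v_i=v_{i-1}-(a_i+z_i)\xi_i\qquad(i=1,\dots,n),$$
with input $v_0$ and output $v_n$. Its transfer function is $\prod_i(s-z_i)/(s+a_i)$. The $z_i$ are a permutation of the positive numbers $a_i$. Hence the system is stable, minimal, and all-pass for every $\theta\in[-1,1]$, and $\gamma^*=1$.

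For such a system, the observability Gramian $X_0(\theta)$ satisfies $A^{\mathrm T}X_0+X_0A+C^{\mathrm T}C=O$ and $X_0B+C^{\mathrm T}D=O$ [9]. In other words, $K(X_0,1;\theta)=O$ for $\gamma=1$.

Suppose that rational solutions of degree $d$ exist for every $\gamma>1$. Normalize the coefficient vector of $(N,q)$ and let $\gamma\downarrow1$ along a suitable sequence. This gives $(N,q)\ne(O,0)$, of degree at most $d$, with $K(N,q;\theta)\succeq O$ for $\gamma=1$.

The matrix $\Lambda=N-qX_0$ then satisfies $K(\Lambda,0;\theta)\succeq O$. Thus $\Lambda B=O$ and $Z:=-A^{\mathrm T}\Lambda-\Lambda A\succeq O$. If $\Lambda v=0$, then $v^{\mathrm T}Zv=0$, so $Zv=0$, and so $\Lambda Av=0$. Controllability now gives $\Lambda=O$. Therefore $N=qX_0$ and $q\not\equiv0$.

The free response from the $(\ell+1)$th unit vector has the Laplace transform
$$-\frac{(1+\alpha_1)(s-1)^{\ell-1}}{\prod_{i=1}^\ell(s+\alpha_i)}=\sum_{i=1}^\ell\frac{\rho_i}{s+\alpha_i},\qquad\rho_i=-\frac{(1+\alpha_1)(-1-\alpha_i)^{\ell-1}}{\prod_{r\ne i}(4^r-4^i)}.$$
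The corresponding diagonal entry of $X_0$ is
$$\sum_{i,r=1}^\ell\frac{\rho_i\rho_r}{4^i+4^r+2\theta}.$$
The points $-(4^i+4^r)/2$ with $i\le r$ are distinct even integers. The zeros of the polynomials $\rho_i$ are odd integers. So this entry has $\ell(\ell+1)/2$ distinct poles, and $q$ must vanish at each of them. Hence $d\ge n(n+2)/8$. □

## 7. Limits of finite exactness

Both results of this section use the following observation. Suppose that rational functions of bounded degree are uniformly bounded on a compact set with nonempty interior. Then a subsequence converges on this set to a rational function, outside the zero set of a nonzero polynomial. To see this, normalize the denominators to have maximum modulus one on the set, and extract convergent coefficients.

### 7.1. Gain-scheduled synthesis

In the framework of [13], gain-scheduled state-feedback design has the same form as analysis. With respect to finite exactness, the two problems differ.

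Let $\Theta=[2,3]$, and put
$$A=-\theta\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad\Psi=\theta(\theta-1)\begin{bmatrix}1&0\\0&-\theta\end{bmatrix},\qquad B_1=\frac{\Psi+I}2,\qquad B_2=\frac{\Psi-I}2.$$
Consider the plant $\dot\xi=A\xi+B_1w+B_2u$, with disturbance $w$ and performance output $(\xi,u)$. A *controller of complexity $d$* is a linear feedback from $\xi$ to $u$ of dynamic order at most $d$. Its matrices are rational in $\theta$, with degree at most $d$ and no pole in $\Theta$. It *achieves* $\gamma$ if, for every $\theta\in\Theta$, the closed loop is internally stable and has $L^2$-induced norm below $\gamma$.

**Theorem 12.** *Every $\gamma>1$ is achieved by a static feedback that is polynomial in $\theta$. However, for each $d$ there is $\gamma>1$ that no controller of complexity $d$ achieves.*

*Proof.* Note that $B_1B_1^{\mathrm T}-B_2B_2^{\mathrm T}=\Psi$ and that $B_1$ is nonsingular on $\Theta$. Also, $A^2-\Psi=T^2$ with $T=\sqrt\theta\operatorname{diag}(1,\theta)$.

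Suppose that a controller achieves $\gamma$. Let $(\mathcal A,\mathcal B,\mathcal C)$ be the closed-loop matrices, and let $X$ solve their KYP inequality. Then $X\succ O$, and $\mathcal Z=X^{-1}$ satisfies
$$\mathcal A\mathcal Z+\mathcal Z\mathcal A^{\mathrm T}+\gamma^{-2}\mathcal B\mathcal B^{\mathrm T}+\mathcal Z\mathcal C^{\mathrm T}\mathcal C\mathcal Z\prec O.$$
Let $Z\succ O$ be the block of $\mathcal Z$ that belongs to the plant. The corresponding block of the inequality is
$$AZ+ZA+B_2Y+Y^{\mathrm T}B_2^{\mathrm T}+\gamma^{-2}B_1B_1^{\mathrm T}+Z^2+Y^{\mathrm T}Y\prec O$$
for some $Y$. Completing the square in $Y$ gives
$$(Z+A)^2\prec T^2+(1-\gamma^{-2})B_1B_1^{\mathrm T}.\tag6$$
Conversely, if $Z\succ O$ satisfies (6) on $\Theta$, the feedback $u=-B_2^{\mathrm T}Z^{-1}\xi$ achieves $\gamma$.

Define the rank-one matrix
$$Z_+=T-A=\sqrt\theta\begin{bmatrix}1\\\sqrt\theta\end{bmatrix}\begin{bmatrix}1&\sqrt\theta\end{bmatrix}.$$
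For $\gamma>1$ and small $\epsilon>0$, the matrix $Z_++\epsilon I$ satisfies (6) on $\Theta$. The resulting feedback is continuous in $\theta$. A close polynomial approximation of it also achieves $\gamma$, which proves the first claim.

Now suppose that controllers of complexity $d$ achieve a sequence of levels $\gamma\downarrow1$. Multiplying the three matrices $A,B,M$ of a KYP inequality by one positive polynomial does not change its solutions. We can therefore clear the closed-loop denominators and apply Theorem 4. It gives rational matrices $X$, and hence $Z$, whose degree is bounded in terms of $d$. By (6), the matrices $Z$ are uniformly bounded.

A subsequence thus converges to a rational matrix $Z$. Except at finitely many points of $\Theta$, it satisfies
$$Z\succeq O,\qquad(Z+A)^2\preceq T^2.$$
Operator monotonicity of the square root gives $Z+A\preceq T$, that is, $Z\preceq Z_+$. Since $Z_+$ has rank one, $Z$ is a scalar multiple of $Z_+$ at each of these points. The multiple is nonzero, because $Z=O$ would imply $\Psi\preceq O$. Hence $Z_{12}/Z_{11}=\sqrt\theta$, which is not a rational function. □

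### 7.2. A parameter set that is not basic

Theorem 4 needs $\Theta$ to be defined by simultaneous inequalities. The L-shaped polygon is the standard example of a set that is not basic. The argument below is modeled on the obstruction to basicness in [1].

**Proposition 13.** *Let $\Theta=[-1,1]^2\setminus[-1,0)^2$, and put*
$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad M=\operatorname{diag}\big(\theta_1^2(1+\theta_2),\,2\theta_1,\,1\big)+\epsilon I.$$
*Then $P$ is feasible for every $\epsilon>0$, but the least degree of a rational solution is unbounded as $\epsilon\downarrow0$.*

*Proof.* The matrix $X=O$ is a solution where $\theta_1\ge0$. The matrix $X=\theta_1\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ is a solution where $\theta_2\ge0$.

Every solution satisfies
$$X_{12}\le\theta_1+\epsilon/2,\qquad X_{12}^2\le(1+\epsilon)\big(\theta_1^2(1+\theta_2)+\epsilon\big).$$
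If the degrees were bounded, a limit would give a rational function $x$ with $x\le\theta_1$ and $x^2\le\theta_1^2(1+\theta_2)$ on a dense subset of $\Theta$.

The function $\tau=x/\theta_1$ is bounded there, so its reduced denominator is not divisible by $\theta_1$. Thus $\tau(0,\theta_2)$ is a rational function of $\theta_2$. For $\theta_2>0$, we have $\tau\le1$ on one side of $\theta_1=0$ and $\tau\ge1$ on the other. Hence $\tau(0,\theta_2)\equiv1$. This contradicts $\tau^2\le1+\theta_2$ for $\theta_1>0$ and $\theta_2<0$. □

Dividing this polygon into two rectangles restores exactness, by Theorem 4 on each piece. More generally, a polygonal parameter set needs only one fixed division into convex pieces, and this division never has to be refined.

## 8. Conclusion

For time-invariant parameters in a compact basic semialgebraic set, a strict KYP inequality with polynomial data is solved exactly by rational Lyapunov matrices of a degree fixed in advance. For one parameter in an interval, the resulting SDP test has polynomial size, and the necessary degree is of order $n^2$ for affine single-input systems. Gain-scheduled $H^\infty$ synthesis has no such bound, already for a second-order plant.

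We have not obtained a polynomial degree bound for two or more parameters. Time-varying parameters are also outside our results, since the construction gives no control of the derivative of $X(\theta)$.

## References

[1] C. Andradas, L. Bröcker, and J. M. Ruiz, *Constructible Sets in Real Geometry*. Berlin: Springer, 1996.

[2] P.-A. Bliman, "An existence result for polynomial solutions of parameter-dependent LMIs," *Systems & Control Letters*, vol. 51, pp. 165–169, 2004.

[3] J. W. S. Cassels, "On the representation of rational functions as sums of squares," *Acta Arithmetica*, vol. 9, pp. 79–82, 1964.

[4] G. Chesi, A. Garulli, A. Tesi, and A. Vicino, "Polynomially parameter-dependent Lyapunov functions for robust stability of polytopic systems: an LMI approach," *IEEE Transactions on Automatic Control*, vol. 50, pp. 365–370, 2005.

[5] G. Chesi and R. H. Middleton, "$H_\infty$ and $H_2$ norms of 2-D mixed continuous-discrete-time systems via rationally-dependent complex Lyapunov functions," *IE​EE Transactions on Automatic Control*, vol. 60, 2015.

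[6] J. Cimprič, "Real algebraic geometry for matrices over commutative rings," *Journal of Algebra*, vol. 359, pp. 89–103, 2012.

[7] H. Dette and W. J. Studden, "Matrix measures, moment spaces and Favard's theorem for the interval $[0,1]$ and $[0,\infty)$," *Linear Algebra and its Applications*, vol. 345, pp. 169–193, 2002.

[8] Y. Ebihara, Y. Onishi, and T. Hagiwara, "Robust performance analysis of uncertain LTI systems: dual LMI approach and verifications for exactness," *IEEE Transactions on Automatic Control*, vol. 54, no. 5, 2009.

[9] K. Glover, "All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds," *International Journal of Control*, vol. 39, pp. 1115–1193, 1984.

[10] D. Henrion, D. Arzelier, D. Peaucelle, and J. B. Lasserre, "On parameter-dependent Lyapunov functions for robust stability of linear systems," in *Proceedings of the 43rd IEEE Conference on Decision and Control*, 2004.

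[11] P. Lancaster and L. Rodman, *Algebraic Riccati Equations*. Oxford: Clarendon Press, 1995.

[12] H. Lombardi, D. Perrucci, and M.-F. Roy, "An elementary recursive bound for effective Positivstellensatz and Hilbert's 17th problem," *Memoirs of the American Mathematical Society*, vol. 263, no. 1277, 2020.

[13] Y. Oishi, "Asymptotic exactness of parameter-dependent Lyapunov functions: an error bound and exactness verification," Technical Report NANZAN-TR-2007-02, Nanzan Academic Society, 2007.

[14] H. K. Pillai and J. C. Willems, "Lossless and dissipative distributed systems," *SIAM Journal on Control and Optimization*, vol. 40, pp. 1406–1430, 2002.

[15] J. D. Roberts, "Linear model reduction and solution of the algebraic Riccati equation by use of the sign function," *International Journal of Control*, vol. 32, pp. 677–687, 1980.

[16] C. W. Scherer, "Relaxations for robust linear matrix inequality problems with verifications for exactness," *SIAM Journal on Matrix Analysis and Applications*, vol. 27, pp. 365–395, 2005.

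[17] C. W. Scherer and C. W. J. Hol, "Matrix sum-of-squares relaxations for robust semi-definite programs," *Mathematical Programming*, vol. 107, pp. 189–211, 2006.

[18] P. Seiler, U. Topcu, A. Packard, and G. Balas, "Parameter-dependent Lyapunov functions for linear systems with constant uncertainties," *IEEE Transactions on Automatic Control*, vol. 54, 2009.

[19] G. Stengle, "A Nullstellensatz and a Positivstellensatz in semialgebraic geometry," *Mathematische Annalen*, vol. 207, pp. 87–97, 1974.

[20] A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, and J. Vera, "Optimal degree bounds for sum-of-squares representations," arXiv:2610.24638, 2026.

[21] E. Witt, "Zerlegung reeller algebraischer Funktionen in Quadrate. Schiefkörper über reellem Funktionenkörper," *Journal für die reine und angewandte Mathematik*, vol. 171, pp. 4–11, 1934.

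[22] X. Zhang, P. Tsiotras, and T. Iwasaki, "Parameter-dependent Lyapunov function for exact stability analysis of single-parameter dependent LTI systems," in *Proceedings of the 42nd IEEE Conference on Decision and Control*, 2003.

[23] Y. Zhao and T. Gan, "Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares," arXiv:2610.26976, 2026.
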